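\documentclass[a4paper,twoside]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{xspace}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Pb}{\mbox{\rm (P)}\xspace}
\newcommand{\Cr}{\mbox{\rm (C)}\xspace}
\newcommand{\Uad}{\mathcal{U}_{ad}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\dx}{\,\mathrm{d}x}
\newcommand{\dt}{\,\mathrm{d}t}
\newcommand{\ds}{\,\mathrm{d}s}

\begin{document}

\title{Feasibility of Infinite Horizon Control Problems for Semilinear Parabolic Equations: A Comparison Criterion in One Dimension and an Obstruction in Higher Dimensions}
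\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The existence of feasible controls is studied for infinite horizon problems governed by dissipative semilinear parabolic equations. The nonlinearity may depend on space and time and may grow arbitrarily fast, and the zero state may be unstable. A necessary condition is that the state can be made nonnegative by one control and nonpositive by another. In one space dimension, with the control acting on an interval, we prove that if this condition holds for all initial times and states, then all states can be steered exactly to zero under a common, possibly larger, control bound. In dimensions two and three this implication fails for every control region which misses a ball, and in dimension one it fails for every control region with a gap. In each case we construct a space-dependent nonlinearity which satisfies the condition and for which an open set of states cannot be stabilized by controls of any size. Under an assumption on the first two eigenvalues, the condition characterizes the feasible initial states in dimensions one to three.
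\end{abstract}

\pagestyle{myheadings} \thispagestyle{plain}
\markboth{Feasibility of Infinite Horizon Control Problems}{Feasibility of Infinite Horizon Control Problems}

\section{Introduction}
\label{S1}

Casas and Kunisch \cite{CK2022}, continuing \cite{CK2017}, established existence of solutions, optimality conditions, and sparsity in time for infinite horizon control problems with a large class of nonlinearities $f(x,t,y)$. Their theory starts from the hypothesis that some admissible control has finite cost. They verify it when the free dynamics already tends to zero, and they refer to \cite{AKR}, where the Schl\"ogl equation is stabilized by sufficiently many actuators spread over the domain. The present paper asks when this hypothesis is true. This is a question of global stabilizability. Since $f$ may depend on $(x,t)$, it includes the tracking of a given trajectory.

Global null controllability is known if $f$ exceeds linear growth at most by a suitable power of the logarithm; see \cite{FZ2000} and the recent advances \cite{Beyond,Critical}. Stronger absorption bounds the state away from the control region independently of the control \cite{AT2002}, and then the comparison principle can produce obstructions. The main tool in this regime is due to Coron and Tr\'elat \cite{CT2004}. It consists in following a path of steady states; see also \cite{PZ2018}. For homogeneous monostable and bistable equations controlled on the whole boundary, it was shown in this way in \cite{PTZ2019,RZ2020} that stationary barriers are the only obstruction to reaching the constant equilibria. The one-dimensional Allen--Cahn equation is treated in \cite{LXZ}. These arguments require a time-independent equation and information on its steady states. For the one-dimensional focusing cubic equation with boundary control, small-time controllability to trajectories was recently obtained in \cite{LW}.

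Le Balc'h \cite{LB2020} introduced the weaker notions of nonnegative and nonpositive controllability. He deduced null controllability from them when the free dynamics carries one of the two cones to zero. We call their conjunction the crossing property. It says that the comparison principle does not obstruct stabilization, and under box constraints it involves only the two constant extremal controls. We determine the geometries in which the crossing property implies stabilizability, with no information on the free dynamics other than dissipativity.

The problem under consideration is
\[
\Pb \qquad \min_{u \in \Uad} J(u) = \frac12\int_{t_0}^\infty\|y_u - y_d\|^2_{L^2(\Omega)}\dt + \kappa\int_{t_0}^\infty\|u\|_{L^2(\omega)}\dt,
\]
where $t_0 \ge 0$, $\kappa > 0$, $y_d \in L^2(\Omega\times(0,\infty))$, $\Uad$ is the set of measurable functions of time with values in a set $\K \subset L^2(\omega)$, and $y_u$ solves
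\begin{equation}
\left\{\begin{array}{l}
\displaystyle\frac{\partial y}{\partial t} - \Delta y + ay + f(x,t,y) = u\chi_\omega \ \text{ in } \Omega\times(t_0,\infty),\\[1ex]
\partial_n y = 0 \ \text{ on } \Gamma\times(t_0,\infty),\quad y(t_0) = y_0 \ \text{ in } \Omega.
\end{array}\right.
\label{E1.1}
\end{equation}
As in \cite{CK2022}, $\Omega \subset \R^n$ is a bounded Lipschitz domain with boundary $\Gamma$, $n \le 3$, $\omega \subset \Omega$ has positive measure, $a \in L^\infty(\Omega)$, $0 \le a \not\equiv 0$, and $y_0 \in L^\infty(\Omega)$. By a constraint set we mean a ball or a box:
\begin{align}
&\K = \{v \in L^2(\omega) : \|v\|_{L^2(\omega)} \le \gamma\}, \quad \gamma > 0, \label{E1.2}\\
&\K = \{v \in L^2(\omega) : \alpha \le v \le \beta\}, \quad \alpha < 0 < \beta. \label{E1.3}
\end{align}

Our first result, Theorem \ref{T3.1}, concerns the case where $n = 1$ and $\omega$ is an interval. If the crossing property holds for some constraint set, then every state can be steered exactly to zero by controls which obey a common bound. This is true for all nonlinearities of \cite{CK2022}. No symmetry, periodicity in time, growth restriction, or bound on the number of unstable modes is required, and steady states play no role. Instead, the Poincar\'e--Miranda theorem is used to tune $m$ consecutive pulses so that the final state attains its maximal modulus $m+1$ times with alternating signs. Parabolic smoothing then forces this state to be of size $1/m$.

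Our second result, Theorem \ref{T4.1}, exhibits an obstruction which is not a barrier. Suppose that $n \ge 2$ and $\omega$ misses a ball, or that $n = 1$ and $\omega$ has a gap. Then there is a nonlinearity $f(x,y)$ which satisfies all assumptions of \cite{CK2022} and has the crossing property, but for which an open set of initial states cannot be stabilized by any control. Together the two theorems classify the regular open control regions $\omega \ne \Omega$: the crossing property decides feasibility for the whole class if and only if $n = 1$ and $\omega$ is an interval.

Two limitations should be stated. The control bound in Theorem \ref{T3.1} may be larger than the one which gives the crossing property. Proposition \ref{P4.1} shows that this cannot be avoided, even for the Schl\"ogl equation with a source term. Moreover, our counterexamples depend on $x$. For the Schl\"ogl equation with constant coefficients and $n \ge 2$ we decide the question only under the spectral condition of Theorem \ref{T5.1}.

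The plan of the paper is the following. In Section \ref{S2} we collect estimates for the state and prove that the crossing property is necessary. Its sufficiency in one dimension is established in Section \ref{S3}, and the obstruction is constructed in Section \ref{S4}. Section \ref{S5} treats the spectral condition. The consequences for \Pb are drawn in Section \ref{S6}.

\section{The State Equation and the Crossing Property}
\label{S2}

Throughout, $f$ is a Carath\'eodory function, of class $C^1$ with respect to $y$, such that for almost all $(x,t) \in \Omega\times(0,\infty)$
\begin{align}
&f(x,t,0) = 0, \label{E2.1}\\
&\exists M_f > 0 \text{ such that } y f(x,t,y) \ge 0 \ \ \forall |y| \ge M_f, \label{E2.2}\\
&\forall R > 0\ \exists C_R \text{ such that } \Big|\frac{\partial f}{\partial y}(x,t,y)\Big| \le C_R \ \ \forall |y| \le R, \label{E2.3}
\end{align}
with constants independent of $(x,t)$. These conditions follow from assumptions (2.2)--(2.4) of \cite{CK2022}. We set $M = M_f + 1$ and $y^\pm = \max\{\pm y,0\}$, and we write $\|\cdot\|_p$ for the $L^p$ norm in space. The weak comparison principle for bounded sub- and supersolutions will be used freely.

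Let $S(t)$ be the semigroup generated by $\Delta - a$ with Neumann conditions. It is positive, it is contractive in $L^\infty(\Omega)$, and
\[
\|S(t)z\|_\infty \le Ct^{-n/4}e^{-\nu t}\|z\|_2
\]
for some $\nu > 0$. For $\frac12 \le t \le 1$ its kernel lies between two positive constants. These facts follow from $0 \le a \not\equiv 0$ and the two-sided Gaussian bounds for the Neumann heat kernel of a Lipschitz domain; see \cite{GS2011}.

\begin{lemma}
For every $u \in L^\infty(t_0,\infty;L^2(\omega))$ equation \eqref{E1.1} has a unique bounded weak solution, and
\begin{equation}
\|y_u(t)\|_\infty \le M_f + Ce^{-\nu(t-t_0)}\|y_0\|_\infty + C\|u\|_{L^\infty(t_0,\infty;L^2(\omega))},
\label{E2.4}
\end{equation}
where $C$ depends only on $\Omega$ and $a$.
\label{L2.1}
\end{lemma}

\begin{proof}
By \eqref{E2.2}, the function
\[
M_f + S(t-t_0)|y_0| + \int_{t_0}^tS(t-s)\big(|u(s)|\chi_\omega\big)\ds
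\]
is a supersolution, and its negative is a subsolution. Since $n/4 < 1$, this gives \eqref{E2.4}. Existence and uniqueness follow after truncating $f$ beyond this bound.
\end{proof}

\begin{lemma}
For every $R > 0$ there exist $c, C > 0$ with the following property. If $|y| \le R$ on $\Omega\times(t,t+1)$ and the control equals a constant $\gamma \ge 0$ on $\omega\times(t,t+1)$, then
\begin{equation}
y(t+1) \ge c\big(\gamma + \|y^+(t)\|_1\big) - C\|y^-(t)\|_1 \quad \text{in } \Omega.
\label{E2.5}
\end{equation}
If the control equals $-\gamma$, the same inequality holds for $-y$.
\label{L2.2}
\end{lemma}

\begin{proof}
The state solves a linear equation with the additional potential $f(x,t,y)/y$, whose modulus is at most $C_R$. On nonnegative functions and for time spans $s \le 1$, the evolution operator of this equation lies between $e^{-C_R}S(s)$ and $e^{C_R}S(s)$. Now \eqref{E2.5} follows from Duhamel's formula and the kernel bounds.
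\end{proof}

\begin{definition}
Let a constraint set $\K$ be given. A pair $(t_0,y_0)$ is called feasible if $J(u) < \infty$ for some $u \in \Uad$. It is called crossing if there exist $u_+, u_- \in \Uad$ and $T \ge t_0$ such that
\[
y_{u_-}(T) \le 0 \le y_{u_+}(T) \quad \text{in } \Omega.
\]
We say that the crossing property \Cr holds for $\K$ if every pair $(t_0,y_0) \in [0,\infty)\times L^\infty(\Omega)$ is crossing.
\label{D2.1}
\end{definition}

Feasibility does not depend on $y_d$ or $\kappa$. The zero control preserves both signs. Hence the two inequalities may be achieved at different times, and $T$ may be increased at will.

\begin{proposition}
Every feasible pair is crossing.
\label{P2.1}
\end{proposition}

\begin{proof}
The set $\K$ contains the constants $\pm\gamma_0$ for some $\gamma_0 > 0$, and \eqref{E2.4} gives a common bound for all admissible states issuing from $y_0$. If $J(u) < \infty$, then $\liminf_{t\to\infty}\|y_u(t)\|_1 = 0$. At a time when this norm is small enough we switch to the control $\gamma_0$, respectively $-\gamma_0$, and apply Lemma \ref{L2.2}.
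\end{proof}

\begin{remark}
Under the zero control every state eventually satisfies $|y| \le M$. By comparison, \Cr therefore holds as soon as, for every $t_0$, the constant $M$ can be steered to a nonpositive state and $-M$ to a nonnegative one. If $f$ is periodic in time, it is enough to take $t_0 = 0$. For the box \eqref{E1.3} only the constant controls $\alpha$ and $\beta$ have to be tried.
\label{R2.1}
\end{remark}

For autonomous equations \Cr is the absence of stationary barriers.

\begin{proposition}
Let $f$ be independent of $t$ and let $\K$ be given by \eqref{E1.3}. Then \Cr holds if and only if all bounded steady states for $u \equiv \alpha$ are nonpositive and all bounded steady states for $u \equiv \beta$ are nonnegative.
\label{P2.2}
\end{proposition}

\begin{proof}
If $y_0$ is a steady state for $u \equiv \alpha$, then $y_u \ge y_0$ for all $u \in \Uad$. Hence \Cr implies $y_0 \le 0$. Conversely, for $u \equiv \alpha$ equation \eqref{E1.1} is a gradient system with bounded orbits, and every solution approaches the set of steady states in $L^2(\Omega)$. If these are nonpositive, then $\|y^+(t)\|_1 \to 0$, and Lemma \ref{L2.2} gives $y(t) \le 0$ for large $t$. The same arguments apply to $\beta$.
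\end{proof}

\section{Sufficiency in One Space Dimension}
\label{S3}

In this section $\Omega = (0,L)$ and $\omega = (\ell,\ell')$ with $0 \le \ell < \ell' \le L$. Our aim is the following result.

\begin{theorem}
Under assumptions \eqref{E2.1}--\eqref{E2.3} the following statements are equivalent.
\begin{itemize}
\item[\rm(i)] Property \Cr holds for some constraint set.
\item[\rm(ii)] For some constraint set all pairs $(t_0,y_0)$ are feasible.
\item[\rm(iii)] There exists $\gamma > 0$ such that for every pair $(t_0,y_0)$ some control with $|u| \le \gamma$ steers the state exactly to zero in finite time.
\end{itemize}
Suppose in addition that, from every initial time, controls with values in $\K$ steer $M$ to a nonpositive state and $-M$ to a nonnegative state within the time $\tau$. Then the time needed in {\rm(iii)} is at most
\begin{equation}
m\tau + C\log\big(2 + \|y_0\|_\infty\big).
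\label{E3.1}
\end{equation}
Here $m$ and $C$ are independent of $\tau$, $t_0$, and $y_0$, and $m$ is also independent of $\K$.
\label{T3.1}
\end{theorem}

The proof is prepared in the next two subsections.

\subsection{Sign patterns and equioscillation}
\label{S3.1}

Let $\ell > 0$. Given $t' < T$, we consider the rectangle $\mathcal R = [0,\ell]\times[t',T]$ and the arc
\[
\Sigma = \big([0,\ell]\times\{t'\}\big) \cup \big(\{\ell\}\times[t',T]\big),
\]
oriented from $(0,t')$ through $(\ell,t')$ to $(\ell,T)$. The first lemma is a version of the classical Sturm principle in the form given by Nickel \cite{Nickel1962} and Matano \cite{Matano1982}. We include the proof because we need the order of the signs and not only the number of their changes.

\begin{lemma}
Let $c$ be bounded and let $Y \in C(\mathcal R)$ be a weak solution of $Y_t - Y_{xx} + cY = 0$ with $Y_x(0,t) = 0$. Suppose that $Y(\cdot,T)$ takes nonzero values of alternating sign at the points $0 \le x_0 < \dots < x_k < \ell$. Then there are points $q_0,\dots,q_k$, in this order on $\Sigma$, such that $\sign Y(q_j) = \sign Y(x_j,T)$ for all $j$.
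\label{L3.1}
\end{lemma}

\begin{proof}
We first show that every connected component $U$ of the set $\{Y \ne 0\} \subset \mathcal R$ meets $\Sigma$. Assume the contrary, say with $Y > 0$ on $U$, and put $v = e^{-\lambda t}Y$ with $\lambda > \sup|c|$. The maximum of $v$ over $\overline U$ is positive. Hence it is attained at a point $(\bar x,\bar t) \in U$, and $\bar x < \ell$, $\bar t > t'$. After even reflection at $x = 0$, we have $v \le v(\bar x,\bar t)$ and $v_t - v_{xx} \le -3\theta$, for some $\theta > 0$, in a small cylinder $(\bar x - r,\bar x + r)\times(\bar t - r,\bar t]$. There the function
\[
v - \theta\big[(x-\bar x)^2 + \bar t - t\big]
\]
is a subsolution of the heat equation. It is strictly larger at $(\bar x,\bar t)$ than on the parabolic boundary, which is impossible.

The components are relatively open and thus path connected. We join $(x_j,T)$ to a point $q_j \in \Sigma$ inside its component. Consecutive paths are disjoint, because $Y$ has opposite signs on them. If $q_{j+1}$ preceded $q_j$, the endpoints of these two paths would interlace on $\partial\mathcal R$, and the paths would intersect. Hence $q_j$ precedes $q_{j+1}$.
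\end{proof}

For $v \in C[0,\ell]$ with $v(\ell) = 0$ and $k \ge 0$ we define
\begin{equation}
p_k^\pm(v) = \max_{0 \le x_0 \le \dots \le x_k \le \ell}\ \min_{0 \le j \le k}\ \pm(-1)^jv(x_j).
\label{E3.2}
\end{equation}
These functionals are continuous in the maximum norm, and $0 \le p_k^\pm(v) \le \|v\|_\infty$. We have $p_k^\pm(v) > 0$ if and only if $v$ takes nonzero values of alternating sign at $k+1$ increasing points, beginning with the sign $\pm$. The next lemma produces an alternation of Chebyshev type.

\begin{lemma}
Let $v$ be Lipschitz continuous with $v(\ell) = 0$. If $p_k^+(v) = p_k^-(v)$ for $k = 0,\dots,m-1$, then
\begin{equation}
2m\|v\|_\infty \le \int_0^\ell|v'|\dx.
\label{E3.3}
\end{equation}
\label{L3.2}
\end{lemma}

\begin{proof}
We may assume that $r = \|v\|_\infty > 0$. We prove by induction on $k \le m$ that $v$ takes the values $r$ and $-r$ alternately at $k+1$ increasing points. This is clear for $k = 0$. If it holds for some $k < m$, then one of the numbers $p_k^\pm(v)$ equals $r$, and hence both do. Thus there are two such sequences, $x_0 < \dots < x_k$ and $x_0' < \dots < x_k'$, with $v(x_0) = -v(x_0')$. We can assume that $x_0 < x_0'$. Then $x_0,x_0',\dots,x_k'$ is an alternating sequence of $k+2$ points. The case $k = m$ yields \eqref{E3.3}.
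\end{proof}

\subsection{Local null controllability}
\label{S3.2}

We use the following known result; see \cite{FI1996,FGGP2006}. For every $C_0$ there exists $C$ such that, if $|c| \le C_0$ and $z_0 \in L^2(\Omega)$, some control with $|v| \le C\|z_0\|_2$ steers the solution of $z_t - z_{xx} + cz = v\chi_\omega$ with Neumann conditions from $z_0$ to zero in unit time. A standard fixed point argument gives the nonlinear version, uniformly in the initial time.

\begin{lemma}
There exists $\varepsilon_0 > 0$ such that, for every $T \ge 0$, every state with $\|y(T)\|_\infty \le \varepsilon_0$ can be steered to $y(T+1) = 0$ by a control with $|u| \le 1$.
\label{L3.3}
\end{lemma}

\begin{proof}
Let $\varepsilon_0 \le 1$ and let $\mathcal V$ be the closed unit ball of $L^\infty(\omega\times(T,T+1))$ with the weak$^*$ topology. For $u \in \mathcal V$ we set
\[
c_u = a + \int_0^1\frac{\partial f}{\partial y}(x,t,sy_u)\ds.
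\]
By \eqref{E2.3} and \eqref{E2.4} these potentials are bounded independently of $u$ and $T$. Let $N(u)$ be the set of $v \in \mathcal V$ which steer the linear equation with potential $c_u$ from $y(T)$ to zero. This set is convex, and it is nonempty if $\varepsilon_0$ is small. Weak$^*$ convergence of controls implies strong $L^2$ convergence of the states and of the potentials. Therefore $N$ has a closed graph. Kakutani's theorem provides $u \in N(u)$, and then $y_u(T+1) = 0$.
\end{proof}

\subsection{Proof of Theorem \ref{T3.1}}
\label{S3.3}

Obviously (iii) implies (ii), and (ii) implies (i) by Proposition \ref{P2.1}. Assume that \Cr holds for $\K$. By \eqref{E2.4} there is $R \ge M$ which bounds all admissible states issuing from $\pm M$ at any initial time. We first assume that $\ell > 0$ and consider the boundary control system
\begin{equation}
\left\{\begin{array}{l}
Y_t - Y_{xx} + aY + f(x,t,Y) = 0 \ \text{ for } 0 < x < \ell,\\[0.5ex]
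Y_x(0,t) = 0,\quad Y(\ell,t) = h(t).
\end{array}\right.
\label{E3.4}
\end{equation}
The supersolution argument of Lemma \ref{L2.1} gives a time $\tau_0$, depending on $R$, within which the datum $h = 0$ takes every state with $|Y| \le R$ into the set $\{|Y| \le M\}$. If $h = 0$ and $|Y| \le M$ on $[T-1,T]$, the smoothing property of the heat equation gives
\begin{equation}
\|Y_x(T)\|_\infty \le C_*,
\label{E3.5}
\end{equation}
where $C_*$ depends only on $\ell$, $\|a\|_\infty$, $M$, and $C_M$. We fix an integer $m \ge \ell C_*/(2\varepsilon_0)$ and divide the rest of the proof into four steps.

\medskip
{\em Step 1 - A family of boundary controls.} Let $\hat y$ be the solution of \eqref{E1.1} for $u = 0$. We choose $t_* \ge t_0 + 1$ such that $|\hat y| \le M$ for $t \ge t_*$, and we put $t_1 = t_* + 1$ and $\zeta(t) = (t_1 - t)^+$.

Suppose that $t_i$ has been defined. By \Cr there exist $t_i' > t_i + 1$ and admissible states $\underline y_i$ and $\overline y_i$ such that
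\begin{equation}
\underline y_i(t_i+1) = -M,\quad \underline y_i(t_i') \ge 0,\qquad \overline y_i(t_i+1) = M,\quad \overline y_i(t_i') \le 0.
\label{E3.6}
\end{equation}
Let $\theta_i$ be the continuous function which equals $1$ on $[t_i+1,t_i']$, vanishes outside $(t_i,t_i'+1)$, and is affine on the two remaining intervals. We set $t_{i+1} = t_i' + 1 + \tau_0$, and finally $T = t_{m+1} + 1$.

For $s \in [-1,1]^m$ we define
\[
H_s(t) = R\sum_{i=1}^m s_i\theta_i(t),\qquad h_s(t) = \zeta(t)\hat y(\ell,t) + H_s(t).
\]
Let $Y_s$ be the solution of \eqref{E3.4} on $[t_*,T]$ with $h = h_s$ and $Y_s(t_*) = \hat y(t_*)$. It is continuous, and it depends continuously on $s$ in the maximum norm. Comparison with constants and the choice of $\tau_0$ yield
\begin{equation}
|Y_s| \le R,\qquad |Y_s(t_i)| \le M \ \text{ for all } i,\qquad |Y_s| \le M \ \text{ on } [T-1,T].
\label{E3.7}
\end{equation}

\medskip
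{\em Step 2 - The faces of the cube.} We claim that for $1 \le i \le m$
\begin{equation}
s_i = 1 \ \Rightarrow\ p^-_{m-i}(Y_s(T)) = 0,\qquad s_i = -1 \ \Rightarrow\ p^+_{m-i}(Y_s(T)) = 0.
\label{E3.8}
\end{equation}
Let $s_i = 1$. Since $h_s \ge 0$ on $[t_i,t_{i+1}]$, we infer from \eqref{E3.7} that $Y_s(t_i+1) \ge -M$. On $[t_i+1,t_i']$ the restriction of $\underline y_i$ to $(0,\ell)$ solves \eqref{E3.4} with boundary values at most $R = h_s$. Therefore $Y_s(t_i') \ge \underline y_i(t_i') \ge 0$, and consequently $Y_s(t_{i+1}) \ge 0$.

Now we apply Lemma \ref{L3.1} with $t' = t_{i+1}$. On the horizontal part of $\Sigma$ we have $Y_s \ge 0$. Hence an alternating sequence on $\Sigma$ which begins with a negative value lies entirely on the vertical part. There $h_s$ is nonzero only on the $m-i$ remaining pulses, and it has a fixed sign on each of them. Thus such a sequence has at most $m-i$ points. This proves the first implication in \eqref{E3.8}. The second one follows in the same way with $\overline y_i$.

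\medskip
{\em Step 3 - Choice of the amplitudes.} The functions
\[
G_i(s) = p^+_{m-i}(Y_s(T)) - p^-_{m-i}(Y_s(T)),\qquad 1 \le i \le m,
\]
are continuous on $[-1,1]^m$. By \eqref{E3.8}, $G_i \ge 0$ on the face $s_i = 1$ and $G_i \le 0$ on the face $s_i = -1$. The Poincar\'e--Miranda theorem \cite{Kulpa1997} states that such functions have a common zero $s$. For this $s$, Lemma \ref{L3.2}, \eqref{E3.5}, and \eqref{E3.7} give
\begin{equation}
\|Y_s(T)\|_\infty \le \frac{\ell C_*}{2m} \le \varepsilon_0.
\label{E3.9}
\end{equation}

\medskip
{\em Step 4 - The distributed control.} The function $D = Y_s - \zeta\hat y - H_s$ vanishes for $x = \ell$ and for $t = t_*$, and it satisfies the Neumann condition at $x = 0$. Moreover, $D_t - D_{xx}$ is bounded by a constant independent of $t_0$, $y_0$, and $T$. The heat semigroup $S_0$ with these mixed boundary conditions satisfies $\|\partial_xS_0(t)z\|_\infty \le Ct^{-1/2}e^{-\nu_0t}\|z\|_\infty$ with $\nu_0 > 0$. Hence $D$ and $D_x$ are also bounded independently of $t_0$, $y_0$, and $T$. All these bounds are preserved when $D$ is extended by odd reflection at $x = \ell$.

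Let $\xi$ be a smooth function with $0 \le \xi \le 1$, which equals $1$ on $[0,\ell]$ and vanishes for $x \ge \ell + \frac13\min\{\ell,\ell'-\ell\}$. We set $E = \xi(H_s + D)$. If $\ell' < L$, the mirror image of the whole construction on $(\ell',L)$ yields a function $E'$. We use the same times on both sides, taking the larger of the two values of $m$ and of $\tau_0$, while the amplitudes $s$ are chosen separately. If $\ell = 0$ or $\ell' = L$, the corresponding function is set to zero. Then
\[
y = \zeta\hat y + E + E' \quad \text{on } \Omega\times[t_*,T]
\]
satisfies the Neumann conditions and $y(t_*) = \hat y(t_*)$. Outside $\omega$ it coincides with the solutions of the boundary control systems. Therefore
\[
u = y_t - y_{xx} + ay + f(x,t,y)
\]
vanishes outside $\omega$, and it is bounded by a constant independent of $t_0$ and $y_0$. At time $T$ we have $\zeta = H_s = 0$, and $E$ and $E'$ have disjoint supports. Thus \eqref{E3.9} gives $\|y(T)\|_\infty \le \varepsilon_0$, and Lemma \ref{L3.3} completes the proof of (iii).

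Finally, \eqref{E2.4} allows us to take $t_* - t_0 \le C\log(2+\|y_0\|_\infty)$. Under the additional assumption we can arrange that $t_{i+1} - t_i \le \tau + \tau_0 + 2$, and \eqref{E3.1} follows. \qed

\medskip
The radius $\varepsilon_0$ in Lemma \ref{L3.3} depends on the derivative of $f$. The following stability property involves no derivative of the perturbation.

\begin{corollary}
Let the additional assumption of Theorem \ref{T3.1} hold. Then there is $\delta > 0$ such that {\rm(iii)} holds for every $\tilde f$ which satisfies \eqref{E2.1}--\eqref{E2.3} with the same $M_f$ and $|\tilde f - f| \le \delta$.
\label{C3.1}
\end{corollary}

\begin{proof}
We append to the controls of the additional assumption the constants $\mp\gamma_0 \in \K$ for one unit of time. By Lemma \ref{L2.2}, $M$ is then steered below $-c$ and $-M$ above $c$, with $c > 0$ independent of the initial time. The corresponding states for $f$ and $\tilde f$ obey the same bound $R$, and they differ by at most $\delta(\tau+1)e^{C_R(\tau+1)}$, where $C_R$ belongs to $f$. For small $\delta$, Remark \ref{R2.1} yields \Cr for $\tilde f$.
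\end{proof}

\section{An Obstruction Which Is Not a Barrier}
\label{S4}

In this section the state is compared with its own mirror image, as in the method of moving planes \cite{GNN1979}. The control will be able to move the state up and down through zero, but it will not be able to remove the difference between the two sides of a hyperplane.

\subsection{Controls of arbitrary size}
\label{S4.1}

\begin{theorem}
Assume that $\omega$ is disjoint from some closed ball contained in $\Omega$. If $n = 1$, assume in addition that $\omega$ has positive measure on each side of this ball. Then for every $\gamma_0 > 0$ there exists a time-independent $f$ with the following properties.
\begin{itemize}
\item[\rm(a)] It satisfies \eqref{E2.1}--\eqref{E2.3}, as well as assumptions {\rm(2.2)--(2.4)} and {\rm(4.10)} of \cite{CK2022}.
\item[\rm(b)] The constant controls $\gamma_0$ and $-\gamma_0$ steer every $y_0 \in L^\infty(\Omega)$ in finite time to a positive and to a negative state, respectively.
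\item[\rm(c)] There exist $c > 0$ and a ball in $L^\infty(\Omega)$ such that, for every $y_0$ in this ball and every $u \in L^\infty_{loc}([t_0,\infty);L^2(\omega))$,
\[
\|y_u(t)\|_2 \ge c \quad \forall t \ge t_0.
\]
\end{itemize}
\label{T4.1}
\end{theorem}

\begin{proof}
We may assume that the ball is $\overline B_{3r}$, centered at the origin. We write $\tilde x = (-x_1,x_2,\dots,x_n)$, $B_\varrho^+ = B_\varrho\cap\{x_1 > 0\}$, and $S_+ = \{|x| = 2r,\ x_1 \ge 0\}$. The proof is divided into four steps.

\medskip
{\em Step 1 - Definition of $f$.} Let $\phi(x) = \phi_1(|x|)\phi_2(x_1)$, where $\phi_1$ and $\phi_2$ are smooth with values in $[0,1]$. The function $\phi_1$ has compact support in $(r,3r)$ and equals $1$ near $2r$. The function $\phi_2$ is nondecreasing, vanishes for $x_1 \le -r/2$, and equals $1$ for $x_1 \ge -r/4$. Then $\phi(x) \ge \phi(\tilde x)$ for $x_1 > 0$, and there is $\rho > 0$ such that $\phi = 1$ on $B_\rho(z)$ for every $z \in S_+$.

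Let $G$ be the component of $\Omega\setminus\supp\phi$ which contains $B_r$. If $n \ge 2$, it contains the connected set $\Omega\setminus\overline B_{3r}$. If $n = 1$, it contains $\Omega\cap\{x < r\}$. In both cases
\begin{equation}
|G\cap\omega| > 0,
\label{E4.1}
\end{equation}
and the same holds with $\phi(\tilde x)$ in place of $\phi(x)$.

Let $\eta \in C_c^\infty(B_r\setminus\{x_1 = 0\})$ be odd in $x_1$, with $0 \le \eta \le 1$ in $B_r^+$ and $\eta \not\equiv 0$. Let $b:\R\to[0,1]$ be smooth, with $b(s) = 0$ for $|s| \le \frac12$ and $b(s) = 1$ for $|s| \ge 1$. With $a_0 = \|a\|_\infty$ and parameters $k, \varepsilon > 0$, $0 < \delta \le 1$, we define
\begin{align}
&\Phi(x,y) = a_0y + y^3 - k\phi(x)(y^-)^3 + k\phi(\tilde x)(y^+)^3, \label{E4.2}\\
&f(x,y) = \Phi(x,y) - a(x)y - \delta\eta(x)b(y/\varepsilon). \label{E4.3}
\end{align}
Then $f(x,0) = 0$, and $\frac{\partial f}{\partial y} \ge 0$ unless $\varepsilon/2 < |y| < \varepsilon$. For large $|y|$ we have $\frac12 \le f(x,y)/y^3 \le k+2$. This proves (a), with the function $\hat f(y) = (k+2)y^3$ in assumption (2.3) of \cite{CK2022}. The state equation reads
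\begin{equation}
y_t - \Delta y + \Phi(x,y) = \delta\eta\, b(y/\varepsilon) + u\chi_\omega.
\label{E4.4}
\end{equation}

\medskip
{\em Step 2 - Property {\rm(b)} holds for small $\delta$, independently of $k$ and $\varepsilon$.} Let $F(x,y) = a_0y + y^3 - k\phi(x)(y^-)^3$, and let $W$ solve the monotone Neumann problem
\begin{equation}
-\Delta W + F(x,W) = -\gamma_0\chi_\omega + \delta|\eta|.
\label{E4.5}
\end{equation}
Then $|W| \le (\gamma_0+1)/a_0$. We write $F(x,W) = c_WW$. Here $c_W \ge a_0$ in $\Omega$, and $c_W \le c_0 = a_0 + (\gamma_0+1)^2/a_0^2$ in $G$. Thus $W = -\gamma_0v_1 + \delta v_2$, where $v_1, v_2 \ge 0$ solve the Neumann problems for $-\Delta + c_W$ with right hand sides $\chi_\omega$ and $|\eta|$.

By comparison, $v_2 \le 1/a_0$ in $\Omega$ and $v_1 \ge v_0$ in $G$, where $v_0 \in H_0^1(G)$ solves $-\Delta v_0 + c_0v_0 = \chi_\omega$. The function $v_0$ does not depend on the three parameters. It is continuous in $G$, and it is positive there by \eqref{E4.1} and the strong maximum principle. We now fix
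\[
\delta = \min\Big\{1,\ a_0\gamma_0\min_{\supp\eta}v_0\Big\}.
\]
Then $W \le 0$ on $\supp\eta$. Testing \eqref{E4.5} with $W^+$ we obtain $W \le 0$ in $\Omega$.

For $u \equiv -\gamma_0$, equation \eqref{E4.4} implies
\[
y_t - \Delta y + F(x,y) \le -\gamma_0\chi_\omega + \delta|\eta|.
\]
We subtract \eqref{E4.5} and test with $(y-W)^+$. Since $\frac{\partial F}{\partial y} \ge a_0 > 0$, we get $\|y^+(t)\|_2 \le \|(y(t)-W)^+\|_2 \to 0$. By Lemma \ref{L2.2}, $y(t) < 0$ for large $t$. The control $\gamma_0$ is treated by applying the same argument to $-y$, with $\phi(\tilde x)$ in place of $\phi(x)$, after decreasing $\delta$ if necessary.

\medskip
{\em Step 3 - Bounds which are independent of the control.} We put $M_1 = 1 + 2/r$ and $c_1 = a_0 + 3M_1^2$. Let $q \in H_0^1(B_r^+)$ solve $-\Delta q + c_1q = \eta$. Then $0 \le q \le 1/c_1$, and $q \ge q_0 > 0$ on the compact set $E = \supp\eta\cap B_r^+$. We fix the remaining parameters as
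\[
\varepsilon = \frac{\delta q_0}{5},\qquad k = \frac{9}{\rho^2\varepsilon^2}.
\]
Let $y_*$ be the function $\delta q/2$, extended oddly to $B_r$ and by zero to $\Omega$. From now on $\|y_0 - y_*\|_\infty \le \varepsilon$, and $u$ is arbitrary. Note that $|y_0| \le 1$ in $\Omega$ and $|y_0| \le \varepsilon$ outside $B_r$.

We use the barriers of Keller and Osserman \cite{Keller1957,Osserman1957}. The function $V_\varrho(x) = 3\varrho/(\varrho^2 - |x|^2)$ is at least $3/\varrho$ in $B_\varrho$ and tends to infinity at $\partial B_\varrho$. Since $n \le 3$, it satisfies
\[
\Delta V_\varrho = 3\varrho\,\frac{2n(\varrho^2 - |x|^2) + 8|x|^2}{(\varrho^2 - |x|^2)^3} \le V_\varrho^3.
\]
The control vanishes in $B_{3r}$. Hence $1 + V_{2r}$ is a supersolution of \eqref{E4.4} in $B_{2r}$, and its negative is a subsolution. Since $y$ is bounded on bounded time intervals, we obtain
\begin{equation}
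|y| \le M_1 \quad \text{in } B_r\times(t_0,\infty).
\label{E4.6}
\end{equation}
For $z \in S_+$ we have $\phi = 1$ and $\eta = 0$ in $B_\rho(z)$. Therefore $-k^{-1/2}V_\rho(\cdot - z)$ is a subsolution there. It lies below $y_0$ and equals $-\varepsilon$ at $z$. In the same way $k^{-1/2}V_\rho(\cdot - \tilde z)$ is a supersolution in $B_\rho(\tilde z)$. Consequently,
\begin{equation}
y(z,t) \ge -\varepsilon \ \text{ and } \ y(\tilde z,t) \le \varepsilon \quad \forall z \in S_+,\ t > t_0.
\label{E4.7}
\end{equation}

\medskip
{\em Step 4 - Proof of {\rm(c)}.} Let $\tilde y(x,t) = y(\tilde x,t)$ and $d = y - \tilde y$ in $B_{2r}^+$. For $x_1 > 0$ and $s \in \R$ we have
\[
\Phi(x,s) - \Phi(\tilde x,s) = -k\big(\phi(x) - \phi(\tilde x)\big)|s|^3 \le 0.
\]
We write $\Phi(\tilde x,y) - \Phi(\tilde x,\tilde y) = cd$. Then $c \ge 0$, and $c \le c_1$ in $B_r^+$ by \eqref{E4.6}. Since $\eta$ is odd, \eqref{E4.4} yields
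\begin{equation}
d_t - \Delta d + cd \ge \delta\eta\big[b(y/\varepsilon) + b(\tilde y/\varepsilon)\big] \ge \delta\eta\,\psi(d) \quad \text{in } B_{2r}^+,
\label{E4.8}
\end{equation}
where $\psi(s) = \min\{1,(s/\varepsilon - 2)^+\}$. For the last inequality observe that $d > 2\varepsilon$ forces $|y| > \varepsilon$ or $|\tilde y| > \varepsilon$.

On the parabolic boundary of $B_{2r}^+\times(t_0,\infty)$ we have $d \ge -2\varepsilon$, by \eqref{E4.7} and the choice of $y_0$. Since $c \ge 0$, \eqref{E4.8} gives $d \ge -2\varepsilon$ in the whole cylinder.

Next we consider $w = \delta q - 2\varepsilon$ in $B_r^+$. On $E$ we have $w \ge 3\varepsilon$ and hence $\psi(w) = 1$. Therefore
\[
-\Delta w + cw \le \delta(-\Delta q + c_1q) = \delta\eta = \delta\eta\,\psi(w).
\]
Moreover $w \le d$ at $t = t_0$ and on $\partial B_r^+$. As $\psi$ is Lipschitz continuous, comparison with \eqref{E4.8} gives $d \ge w$ for all $t \ge t_0$. In particular $y - \tilde y \ge 3\varepsilon$ on $E$, and so $\|y(t)\|_2^2 \ge \frac92\varepsilon^2|E|$.
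\end{proof}

\subsection{The Schl\"ogl equation with a prescribed control bound}
\label{S4.2}

If the constraint set is kept fixed, the same mechanism operates for the usual cubic, even when the control acts on the whole interval.

\begin{proposition}
Let $\Omega = \omega = (-L,L)$ with $L$ sufficiently large, and consider the Neumann problem
\begin{equation}
w_t - w_{xx} + w^3 - w = \tfrac14\sign x + u,\qquad |u| \le \tfrac14.
\label{E4.9}
\end{equation}
There is a steady state $\hat w$ for $u = 0$ such that every bounded initial state can be steered above $\hat w$ and below $\hat w$. Nevertheless, if the initial state is even, then $\|w(t) - \hat w\|_2 \ge \|\hat w\|_2 > 0$ for all $t$ and all admissible controls.
\label{P4.1}
\end{proposition}

\begin{proof}
Let $P_0(w) = (w^2-1)^2/4$ and $P_1(w) = P_0(w) - w/4$. On $[-1,0]$ the function $P_1$ has exactly two critical points, a minimum $w_1$ followed by a maximum, and $P_1(w_1) < P_1(-1) = P_1(0)$. Hence, for $\mu$ slightly larger than $w_1$, the solution of $w'' = P_1'(w)$ which starts from rest at $\mu$ increases to $0$. The time it needs is continuous in $\mu$ and tends to infinity as $\mu \downarrow w_1$. Thus for every large $L$ there is a solution with $\hat w(0) = \hat w'(L) = 0$ and $-1 < \hat w < 0$ on $(0,L]$. Its odd extension is a steady state of \eqref{E4.9} for $u = 0$, and $|\hat w| < 1$.

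Let $w$ be any steady state for $u \equiv -\frac14$. Then $w'' = P_0'(w)$ on $(0,L)$ and $w'' = P_2'(w)$ on $(-L,0)$, where $P_2(w) = P_0(w) + w/2$. By the maximum principle $|w| \le 2$. The polynomial $P_2'$ has a single real zero $w_2 < -1$, and the constant $w_2$ is the only bounded solution of $w'' = P_2'(w)$ on $\R$. By even reflection at $-L$ and compactness, $w(-L) \to w_2$ as $L \to \infty$, uniformly over all steady states. For large $L$ we therefore have $P_2(w(-L)) < P_2(-1) = -\frac12$. The first integrals on the two sides give
\[
P_2(w(0)) - P_2(w(-L)) = \tfrac12w'(0)^2 = P_0(w(0)) - P_0(w(L)),
\]
and hence $w(0) \le 2P_2(w(-L)) < -1$.

A solution of $w'' = w^3 - w$ which is at rest at a value $\ge -1$ never goes below $-1$. Thus $w(L) < -1$, and then $w \le w(L)$ on $[0,L]$. On $[-L,0]$ the maximum principle gives $w \le \max\{w_2,w(0)\}$. So $w < -1 < \hat w$ in $\Omega$. By symmetry, all steady states for $u \equiv \frac14$ lie above $\hat w$. The first assertion now follows from Proposition \ref{P2.2}, applied to $y = w - \hat w$ with $a = 1$ and $f(x,y) = (y+\hat w)^3 - \hat w^3 - 2y$.

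Finally, for a solution of \eqref{E4.9} the function $d(x,t) = w(x,t) - w(-x,t)$ satisfies on $(0,L)$
\[
d_t - d_{xx} + cd = \tfrac12 + u(x,t) - u(-x,t) \ge 0,\qquad d(0,t) = d_x(L,t) = 0,
\]
with bounded $c$. For even initial states this implies $d \ge 0$. Hence the odd part of $w - \hat w$ is at least $|\hat w|$ on $(0,L)$, which proves the second assertion.
\end{proof}

In particular, the constraint set in statement (ii) of Theorem \ref{T3.1} cannot in general be the one from statement (i).

\section{Sufficiency under a Spectral Condition}
\label{S5}

We return to the general sets $\Omega$ and $\omega$ of the introduction. The obstruction of Section \ref{S4} disappears if sign-changing states cannot sustain themselves. By \eqref{E2.1}--\eqref{E2.3} there is $\Lambda \ge 0$ such that
\begin{equation}
yf(x,t,y) \ge -\Lambda y^2 \quad \forall y \in \R.
\label{E5.1}
\end{equation}
For $k \ge 0$ let $\mu_1(k) < \mu_2(k)$ be the first two Neumann eigenvalues of $-\Delta + a + k\chi_\omega$. If $\Lambda < \mu_1(k)$, the feedback $u = -ky$ is stabilizing. The next theorem allows this feedback to be unstable. Its proof uses the threshold argument which is familiar from monotone dynamical systems.

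\begin{theorem}
Assume that for some $k \ge 0$
\begin{equation}
2\Lambda < \mu_1(k) + \mu_2(k) \quad\text{and}\quad \{v \in L^2(\omega) : |v| \le kM\} \subset \K.
\label{E5.2}
\end{equation}
Then a pair $(t_0,y_0)$ is feasible if and only if it is crossing. In this case it can be stabilized with exponential decay of the state and the control in $L^2$.
\label{T5.1}
\end{theorem}

\begin{proof}
In view of Proposition \ref{P2.1} we only have to consider a crossing pair. Let $u_\pm$ be as in Definition \ref{D2.1}, continued by zero, and put $u_s = su_+ + (1-s)u_-$ for $s \in [0,1]$. By \eqref{E2.4} we can increase $T$ so that the associated states satisfy $|y_s(T)| \le M$ for all $s$. For $t > T$ we use the feedback $u_s = -ky_s$. It preserves the bound $|y_s| \le M$, and hence it is admissible.

Let $I_\pm$ be the set of those $s$ for which $\pm y_s(t)$ has a positive lower bound in $\Omega$ at some time $t > T$. These sets are relatively open in $[0,1]$. Since the feedback preserves signs, they are disjoint, $1 \notin I_-$, and $0 \notin I_+$. By connectedness some $s$ belongs to neither of them. We write $y = y_s$. Lemma \ref{L2.2}, with $\gamma = 0$ and $a + k\chi_\omega$ in place of $a$, shows that
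\begin{equation}
C^{-1}\|y^-(t)\|_1 \le \|y^+(t)\|_1 \le C\|y^-(t)\|_1 \quad \forall t \ge T.
\label{E5.3}
\end{equation}

Let $\mathcal E(z) = \int_\Omega[|\nabla z|^2 + (a+k\chi_\omega)z^2]\dx$. Testing the equation with $\pm y^\pm$ and using \eqref{E5.1} we get
\[
\frac12\frac{d}{dt}\|y^\pm\|_2^2 \le -\mathcal E(y^\pm) + \Lambda\|y^\pm\|_2^2.
\]
Put $\Pi = \|y^+\|_2^2\|y^-\|_2^2$. Since $y^+$ and $y^-$ are orthogonal, Ky Fan's minimum principle for the sum of the first two eigenvalues gives
\[
\mathcal E(y^+)\|y^-\|_2^2 + \mathcal E(y^-)\|y^+\|_2^2 \ge \big(\mu_1(k) + \mu_2(k)\big)\Pi.
\]
Thus $\Pi' \le -2(\mu_1(k) + \mu_2(k) - 2\Lambda)\Pi$. By \eqref{E5.3} we have $\|y\|_1^4 \le C\Pi$, and $\|y\|_2^2 \le M\|y\|_1$. Hence the state and the control decay exponentially, and $J(u_s) < \infty$.
\end{proof}

\section{Consequences for Problem \Pb}
\label{S6}

Theorems \ref{T3.1} and \ref{T4.1} combine to the following classification.

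\begin{theorem}
Let $\omega$ be the interior of its closure in $\Omega$, with $\emptyset \ne \omega \ne \Omega$. Then the following statements are equivalent.
\begin{itemize}
\item[\rm(i)] For every $f$ satisfying \eqref{E2.1}--\eqref{E2.3}, if \Cr holds for some constraint set, then all pairs $(t_0,y_0)$ are feasible for some constraint set.
\item[\rm(ii)] $n = 1$ and $\omega$ is an interval.
\end{itemize}
The equivalence remains true if {\rm(i)} is restricted to the nonlinearities satisfying the assumptions of \cite{CK2022}.
\label{T6.1}
\end{theorem}

\begin{proof}
Theorem \ref{T3.1} shows that (ii) implies (i). Every point of $\Omega\setminus\omega$ is a limit of points of the open set $\Omega\setminus\overline\omega$. Hence this set contains a closed ball. If $n = 1$ and $\omega$ is not an interval, the ball can be placed between two points of $\omega$. Thus Theorem \ref{T4.1} applies whenever (ii) fails.
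\end{proof}

In one dimension the feasibility hypothesis of \cite{CK2022} can now be replaced by a condition on two trajectories for each initial time.

\begin{corollary}
Let $n = 1$, let $\omega$ be an interval, and let $f$ satisfy assumptions {\rm(2.2)--(2.4)} of \cite{CK2022}. The following statements are equivalent.
\begin{itemize}
\item[\rm(i)] There is $\gamma > 0$ such that, from every initial time, the control $-\gamma$ makes the state issuing from $M$ nonpositive in finite time, and the control $\gamma$ makes the state issuing from $-M$ nonnegative in finite time.
\item[\rm(ii)] For all sufficiently large constraint sets, \Pb has a solution with finite cost for all $t_0$, $y_0$, $y_d$, and $\kappa$.
\end{itemize}
If $f$ is periodic in time or independent of time, it suffices to check {\rm(i)} for $t_0 = 0$.
\label{C6.1}
\end{corollary}

\begin{proof}
By Remark \ref{R2.1}, statement (i) means that \Cr holds for some box. Theorem \ref{T3.1} then gives feasibility for every constraint set which contains a sufficiently large box. Feasibility implies the existence of a solution by \cite[Section 2]{CK2022}. Conversely, (ii) implies statement (iii) of Theorem \ref{T3.1}, and hence \Cr for a box.
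\end{proof}

We close with the tracking problem of \cite{AKR}, for a single control interval and an arbitrary source.

\begin{corollary}
Let $n = 1$, let $\omega$ be an interval, let $\xi_1,\xi_2,\xi_3 \in \R$ and $g \in L^\infty(0,\infty;L^2(\Omega))$, and consider the Neumann problem
\[
w_t - w_{xx} + (w-\xi_1)(w-\xi_2)(w-\xi_3) = g + u\chi_\omega.
\]
Let $\hat w$ be a bounded solution for $u = 0$. Then all bounded states, from all initial times, can be steered exactly onto $\hat w$ under a common control bound if and only if they can be steered both above and below $\hat w$ under a common control bound.
\label{C6.2}
\end{corollary}

\begin{proof}
Let $F$ denote the cubic. The difference $y = w - \hat w$ solves \eqref{E1.1} with $a = 1$ and $f(x,t,y) = F(\hat w + y) - F(\hat w) - y$. This function satisfies \eqref{E2.1}--\eqref{E2.3}, and Theorem \ref{T3.1} applies.
\end{proof}

\end{document}
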